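\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{{\mathrm T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\vL}{v_{LBB^*}}
\newcommand{\vR}{v_{RLT_1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\conv}{conv}

\title{The strongest linearization-based bound\\ for totally unimodular constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

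\begin{document}
\maketitle

\begin{abstract}
We consider binary quadratic problems whose constraints $Bx=b$, $x\ge 0$ imply the upper bounds on the variables. For such problems, the strongest linearization-based bound of Hu and Sotirov is at least the bound from the first level reformulation linearization technique (RLT). They left open whether it can be larger. We show that it can, already for two arc-disjoint paths in a directed acyclic graph. Our instances have $m$ variables and non-negative costs. The linearization-based bound equals the optimal value one, while the RLT bound is zero, even with the semidefinite constraint and all valid inequalities on fewer than $m/12$ variables.

Conversely, we determine all linearizable matrices, and prove that the two bounds coincide, in three cases: one path in a directed acyclic graph, flows in a planar network, and totally unimodular systems that have a fractional solution with all coordinates larger than $1/3$. Our smallest example shows that none of these results extends to two paths, to another surface, or to coordinates equal to $1/3$, respectively. Finally, if subdeterminants $\pm2$ are allowed in the third case, then a linear number of RLT or Lasserre levels may be needed to reach the linearization-based bound.
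\end{abstract}

\section{Introduction}

In a binary quadratic problem (BQP) one minimizes a quadratic function over the binary solutions of a linear system. The cost matrix is called linearizable if some linear function agrees with the objective on all feasible points. Kabadi and Punnen \cite{KP} recognize such matrices in polynomial time for the quadratic assignment problem (QAP). \'Custi\'c and Punnen \cite{CP} study them for spanning trees. Hu and Sotirov \cite{HS} compute all linearizable matrices for the quadratic shortest path problem (QSPP) on directed acyclic graphs (DAGs). \c{C}ela et al.\ give a linear time test for that case \cite{Cela23}, and prove that the test is coNP-complete on general digraphs \cite{Cela21}.

Linearizable matrices also provide lower bounds. Hu and Sotirov \cite{HS} underestimate the cost matrix entrywise by a linearizable one and solve the resulting linear program. The linearizable matrices $B^\T Y+Y^\T B+\Diag(z)$, see \cite{PPF}, exist for every system $Bx=b$. When the upper bounds on the variables are redundant, they yield exactly the bound $\vR$ from the first level reformulation linearization technique (RLT) of Adams and Sherali \cite{AS}. The set of all linearizable matrices yields the strongest linearization-based bound $\vL\ge\vR$.

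Whether this inequality can be strict was left open in \cite{HS}. The two bounds agreed on all DAGs and QAP instances tested there. The only separation in \cite{HS} is on a digraph with cycles, where the upper bounds are not redundant and the flow equations have binary solutions that are not paths. Later, Waddell and Adams \cite{WA} characterized the linearizable QAP instances through the first level RLT, which explains the experiments for the QAP. Waddell \cite{W} describes linearizability for general problems by the affine hull of the lifted feasible set. We are not aware of a published answer to the question itself.

In this paper, we answer the question for totally unimodular systems. These include the assignment and path constraints that motivated the bound, and on them $\vL$ is exact for every linearizable instance. We construct instances with two arc-disjoint paths in a DAG for which $\vL=1$ and $\vR=0$. The second value remains zero after adding the semidefinite constraint and all valid inequalities on fewer than a twelfth of the variables. A related family needs exponentially large branch-and-bound trees if nodes are bounded by the semidefinite RLT relaxation, although $\vL$ is exact at the root. A gap also appears for the QAP once some assignments are forbidden.

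We further show that the example lies just outside three classes on which $\vL=\vR$ for all costs. The first consists of the totally unimodular systems in which only complementary variables exclude each other. It includes all those having a fractional solution with every coordinate larger than $1/3$. The other two are planar flow problems and the QSPP on DAGs. The last case proves for all DAGs the equality observed numerically in \cite{HS}.

\medskip
The paper has the following structure. Section \ref{sec:bounds} recalls the two bounds and gives a criterion for their equality. Section \ref{sec:equal} treats the three classes. Section \ref{sec:two} presents the instances with two paths, and Section \ref{sec:qap} those with assignment constraints. Section \ref{sec:det} shows what happens when subdeterminants $\pm2$ are allowed. Section \ref{sec:concl} lists the questions that remain.

\section{Binary quadratic problems and the two bounds}\label{sec:bounds}

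In this section, we fix the notation and reduce the comparison of the bounds to a question on quadratic equations.

Let $B\in\Z^{n\times m}$ and $0\ne b\in\Z^n$, and let $e$ denote the all-ones vector. Define
\[
\cA=\{x\in\R^m \mid Bx=b\},\qquad \bar K=\{x\in\cA\mid x\ge0\},\qquad K=\bar K\cap\{0,1\}^m .
\]
The BQP is $\min_{x\in K}x^\T Qx$, where $Q$ is symmetric. \emph{Throughout the paper we assume that $K\neq\emptyset$ and that $x\le e$ is redundant for $\bar K$.} Redundancy can be arranged by adding variables $\bar x_i\ge0$ and equations $x_i+\bar x_i=1$. This preserves total unimodularity. In a flow problem it amounts to subdividing arcs, and so it also preserves planarity.

By a \emph{quadratic} we mean a polynomial of degree at most two. Since $b\ne0$ and $x_i^2=x_i$, every quadratic can be rewritten as an objective $x^\T Qx$. We write $q[x,X]$ for the value obtained from a quadratic $q$ by replacing each $x_ix_j$ by $X_{ij}$. The bound $\vR$ is the minimum of $\langle Q,X\rangle$ over
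\[
\cF=\{(x,X)\mid X=X^\T,\ Bx=b,\ BX=bx^\T,\ \diag(X)=x,\ X\ge0\}.
\]

The matrix $Q$ is \emph{linearizable} if there is a vector $c$ with $x^\T Qx=c^\T x$ on $K$. Let $\cI$ be the space of quadratics that vanish on $K$. In its dual form \cite[Section 6.3]{HS}, the strongest linearization-based bound is
\begin{equation}\label{eq:lbb}
\vL=\min\{\langle Q,X\rangle \mid (x,X)\in\cF,\ q[x,X]=0\ \text{ for all } q\in\cI\}.
\end{equation}
In all systems below, $K$ and $\bar K$ have the same affine hull. Hence it does not matter which vector $c$ is chosen for each linearizable matrix in \cite{HS}.

The \emph{sparsity pattern} is $\cG=\{(i,j)\mid x_ix_j=0 \text{ on } K\}$, where $i=j$ is allowed. Let $\cJ\subseteq\cI$ be the space spanned by
\begin{itemize}
\item the quadratics that vanish on $\cA$, that is, the equations $Bx=b$ multiplied by affine functions,
\item the quadratics $x_i^2-x_i$,
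\item the monomials $x_ix_j$ with $(i,j)\in\cG$.
\end{itemize}

\begin{lemma}\label{lem:J}
Assume $\bar K=\conv K$, and let $\ell$ be an affine function.
\begin{enumerate}
\item[(a)] If $\ell$ vanishes on $K$, then $\ell\in\cJ$.
\item[(b)] If $\ell$ vanishes on $\{x\in K\mid x_j=1\}$, then $x_j\ell\in\cJ$.
\item[(c)] If $\ell(K)\subseteq\{0,1\}$, then $\ell(1-\ell)\in\cJ$.
\item[(d)] We have $q[x,X]=0$ for all $q\in\cJ$ and $(x,X)\in\cF$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The affine hull of $\bar K$ is given by $Bx=b$ and $x_i=0$ for $(i,i)\in\cG$. For these indices, $x_i=x_i^2-(x_i^2-x_i)\in\cJ$.

(b) If $x_j$ vanishes on $K$, then $x_j$ and all $x_ix_j$ belong to $\cJ$. Otherwise, the affine hull of the face $\{x\in\bar K\mid x_j=1\}$ is given by $Bx=b$, $x_j=1$, and $x_i=0$ for $(i,j)\in\cG$. The function $\ell$ is a combination of these equations, and each of them gives an element of $\cJ$ when multiplied by $x_j$.

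(c) After exchanging $\ell$ and $1-\ell$ if necessary, the minimum of $\ell$ on $\bar K$ is zero. By linear programming duality, $\ell=\alpha^\T x$ on $\cA$ for some $\alpha\ge0$. If $\alpha_j>0$, then $1-\ell$ vanishes at all $x\in K$ with $x_j=1$. Now apply (b) to each term of $\sum_j\alpha_jx_j(1-\ell)$.

(d) Only $X_{ij}=0$ for $(i,j)\in\cG$ needs a proof. Column $j$ of $X$ is a vector $y\ge0$ with $By=x_jb$ and $y_j=x_j$. If $x_j=0$, then $y=0$ because $\bar K$ is bounded. Otherwise, $y/x_j$ is a convex combination of points of $K$ whose $j$th coordinate is one. Thus $y_i=0$.
\end{proof}

The next criterion follows the affine hull viewpoint of \cite{WA,W}.

\begin{proposition}\label{prop:crit}
Assume $\bar K=\conv K$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\vL=\vR$ for every cost matrix.
\item[(ii)] $\cI=\cJ$.
\item[(iii)] Every symmetric linearizable matrix has the form
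\begin{equation}\label{eq:form}
B^\T Y+Y^\T B+\Diag(z)+Z,\qquad\text{where } Z_{ij}=0 \text{ for } (i,j)\notin\cG .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
The quadratic parts of the elements of $\cI$ are the symmetric linearizable matrices, and those of the elements of $\cJ$ are the symmetric matrices \eqref{eq:form}. Together with Lemma \ref{lem:J}(a), this shows that (ii) and (iii) are equivalent. By Lemma \ref{lem:J}(d) and \eqref{eq:lbb}, (ii) implies (i).

Suppose that $q\in\cI\setminus\cJ$. Evaluation on $K$ shows that $q\notin\cJ+\R$. Thus there is a linear functional $\Lambda$ that vanishes on $\cJ$ and on constants, and has $\Lambda(q)=-1$. Let $E$ be the average over $K$, and let $(x,X)$ collect the values of $E+\epsilon\Lambda$ on the monomials. This pair satisfies the equations of $\cF$. It is non-negative for small $\epsilon>0$, because $E(x_ix_j)>0$ unless $x_ix_j\in\cJ$. For the objective $q$ we obtain $\vR\le-\epsilon<0=\vL$.
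\end{proof}

\section{Systems on which the bounds coincide}\label{sec:equal}

We prove here that $\cI=\cJ$ for three classes of systems. In each of them $B$ is totally unimodular, and therefore $\bar K=\conv K$.

\subsection{Totally unimodular systems with a trivial sparsity pattern}

We use two standard properties of a totally unimodular matrix $B$, see \cite[Chapter 19]{Sch}. They follow from the theorems of Hoffman and Kruskal and of Baum and Trotter, respectively.
\begin{enumerate}
\item[(T1)] Every $y\in\cA$ is a convex combination of integer points $x\in\cA$ with $\lfloor y\rfloor\le x\le\lceil y\rceil$.
\item[(T2)] Every integer vector $d\in\ker B$ is the sum of three integer vectors $g\in\ker B$ with $\lfloor d/3\rfloor\le g\le\lceil d/3\rceil$.
\end{enumerate}

\begin{theorem}\label{thm:tu}
Let $B$ be totally unimodular. Assume that $x_i+x_j=1$ on $K$ for every $(i,j)\in\cG$. Then the symmetric linearizable matrices are exactly the matrices $B^\T Y+Y^\T B+\Diag(z)$, and $\vL=\vR$ for every cost matrix.
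\end{theorem}
\begin{proof}
The assumption excludes $(i,i)\in\cG$. Hence $\bar K$ contains a positive vector, and $\cA$ is the affine hull of $K$. If $x_i$ is not constant on $K$, then by duality $1-x_i=\alpha^\T x$ on $\cA$ with $0\ne\alpha\ge0$. Any $j$ with $\alpha_j>0$ has $(i,j)\in\cG$. Thus $1-x_i$ is also one of the variables.

Call two non-constant variables equivalent if they are equal or complementary on $K$. Let $T_0$ contain one index from each class. Any two variables from $T_0$ take all four pairs of values on $K$. Indeed, a missing pair of values would give an element of $\cG$, and the two variables would be equivalent. For $T\subseteq T_0$ put
\[
P_T=\{x\in\cA\mid 0\le x_j\le1 \text{ for } j\in T\},\qquad K_T=P_T\cap\Z^m .
\]
Then $K=K_{T_0}$. We prove the following claim by induction on $|T|$.

\smallskip
\emph{Every quadratic $q$ that vanishes on $K_T$ agrees on $\cA$ with a linear combination of the quadratics $x_j^2-x_j$, $j\in T$.}
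\smallskip

The set $K_\emptyset$ is a translate of a lattice of full rank in $\ker B$. So the claim holds for $T=\emptyset$. Now let $i\in T$ and $T'=T\setminus\{i\}$. Split $K_{T'}$ into the layers $L_r=\{x\in K_{T'}\mid x_i=r\}$, $r\in\Z$. The quadratic $q$ vanishes on $L_0\cup L_1=K_T$. By (T1), the layer $L_r$ is non-empty whenever $P_{T'}$ has a point with $|x_i-r|<1$. In particular, the non-empty layers are consecutive.

We first show that $L_{-1}\ne\emptyset$. Otherwise the minimum of $x_i$ on $P_{T'}$ is zero. By duality,
\[
x_i=\sum_{j\in T'}\big(\alpha_jx_j+\beta_j(1-x_j)\big)\quad\text{on }\cA
\]
for some $\alpha,\beta\ge0$. Since $x_i$ is not constant, some $\alpha_j$ or $\beta_j$ is positive. Then $x_i=0$ determines $x_j$ on $K$, a contradiction. The same argument for $1-x_i$ gives $L_2\ne\emptyset$.

Take any $y\in L_r$ and $y'\in L_{r+3}$. Write $y'-y=g_1+g_2+g_3$ as in (T2). Each $g_k$ has $i$th entry one, and every partial sum $y+\sum_{k\in S}g_k$ lies coordinatewise between $y$ and $y'$. Therefore this point belongs to $L_{r+|S|}$. Third differences of a quadratic vanish, so
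\begin{equation}\label{eq:cube}
\sum_{S\subseteq\{1,2,3\}}(-1)^{|S|}\,q\Big(y+\sum_{k\in S}g_k\Big)=0 .
\end{equation}
For $r=-1$ this says that $q(y)=q(y')$ for all $y\in L_{-1}$ and $y'\in L_2$. As both layers are non-empty, $q$ has a constant value $2\gamma$ on their union. Thus $q'=q-\gamma(x_i^2-x_i)$ vanishes on $L_{-1},\ldots,L_2$. By \eqref{eq:cube}, a quadratic that vanishes on three consecutive non-empty layers also vanishes on the two neighbouring layers. Hence $q'$ vanishes on $K_{T'}$, and the claim follows by induction.

The claim for $T_0$ gives $\cI=\cJ$. Comparing quadratic parts gives the stated form of the linearizable matrices.
\end{proof}

For a totally unimodular system with constraints $0\le x\le e$, the theorem applies after adding complements whenever every two variables take all four pairs of values. Its assumption can also be read off a single fractional point.

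\begin{corollary}\label{cor:third}
Let $B$ be totally unimodular. If $\bar K$ contains a point whose coordinates are all larger than $1/3$, then the conclusions of Theorem \ref{thm:tu} hold.
\end{corollary}
\begin{proof}
Let $(i,j)\in\cG$. No variable vanishes on $K$, so $i\ne j$ and the maximum of $x_i+x_j$ on $\bar K$ is one. An integer optimal dual solution gives $\alpha\in\Z^m$ with $\alpha\ge0$, $\alpha_i,\alpha_j\ge1$, and $\alpha^\T x=1$ on $\cA$. At the given point we find $e^\T\alpha<3$. Thus $\alpha^\T x=x_i+x_j$.
\end{proof}

For instance, the corollary covers the Eulerian orientations of any Eulerian graph, since there $\frac12e\in\bar K$.

\subsection{Planar networks}

The next proof uses the lattice of face potentials of a planar flow, see Khuller, Naor and Klein \cite{KNK}.

\begin{theorem}\label{thm:planar}
Let $B$ be the incidence matrix of a planar digraph. Then every symmetric linearizable matrix has the form \eqref{eq:form}, and $\vL=\vR$ for every cost matrix.
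\end{theorem}
\begin{proof}
If $x_a$ vanishes on $K$, then all monomials containing $x_a$ lie in $\cJ$. So we may delete such arcs. Fix a plane embedding with face set $\Phi$, and a point $x^0\in K$. Let $l(a)$ and $r(a)$ be the faces to the left and to the right of the arc $a$. The points of $\cA$ are the vectors
\[
x_a=x^0_a+h_{l(a)}-h_{r(a)},\qquad h\in\R^\Phi ,
\]
where $h$ is unique up to adding a constant. The set $K$ corresponds to the set $H$ of integer vectors $h$ for which $x\ge0$. It is defined by difference constraints, so $H$ is closed under the coordinatewise minimum and maximum. Put $d(u,v)=\max_{h\in H}(h_u-h_v)$, which is finite.

Let $q\in\cI$. On $\cA$ we can write
\[
q=\sum_{\{u,v\}\subseteq\Phi}c_{uv}(h_u-h_v)^2+\ell,
\]
where $\ell$ is affine. We show that $c_{uv}=0$ whenever $d(u,v)+d(v,u)\ge2$.

Choose an integer $k$ with $-d(v,u)<k<d(u,v)$. Let $g$ be the minimum of all $h\in H$ with $h_u=k+1$, and $g'$ the minimum of all $h\in H$ with $h_v=1$. Thus $g,g'\in H$ and
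\[
g_w=k+1-d(u,w),\qquad g'_w=1-d(v,w)\qquad (w\in\Phi).
\]
Lowering $g_u$ by one decreases $x_a$ only if $l(a)=u\ne r(a)$. For such an arc, $x_a$ attains at $g$ its maximum over $K$, which is one. Hence $g-e_u\in H$, where $e_u$ is a unit vector. Similarly, $g'-e_v\in H$. By the choice of $k$ we have $g'_u<g_u$ and $g_v<g'_v$. Therefore, for $\delta,\delta'\in\{0,1\}$,
\[
\max(g,g')-\delta e_u-\delta'e_v=\max(g-\delta e_u,\;g'-\delta'e_v)\in H .
\]
The mixed second difference of $q$ on these four points is $-2c_{uv}$. So $c_{uv}=0$.

For every remaining pair, the affine function $h_u-h_v+d(v,u)$ takes values in $\{0,1\}$ on $K$. By Lemma \ref{lem:J}(c), $(h_u-h_v)^2$ is then affine modulo $\cJ$. Thus $q$ is affine modulo $\cJ$, and $q\in\cJ$ by Lemma \ref{lem:J}(a).
\end{proof}

\subsection{The QSPP on DAGs}

Let $K$ be the set of $s$-$t$ paths in a DAG, described by the flow equations. We assume that each vertex lies on such a path. The following proof adapts the non-basic arcs and critical paths of \cite{HS}, see also \cite{Cela23}.

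\begin{theorem}\label{thm:dag}
For the QSPP on a DAG, every symmetric linearizable matrix has the form \eqref{eq:form}, and $\vL=\vR$ for every cost matrix.
\end{theorem}
\begin{proof}
Sort the vertices topologically. At each vertex other than $t$, including $s$, call one outgoing arc non-basic. Call the remaining arcs basic, and order them by their tails. The flow equations, taken in topological order, express the non-basic variables as affine functions of the basic ones. Two distinct arcs with the same tail form a pair in $\cG$. Hence, modulo $\cJ$, every $q\in\cI$ has the form
\[
q=q_0+\sum_{a\text{ basic}}x_a\ell_a .
\]
Here $q_0$ is a constant, and $\ell_a$ is an affine function of the arcs whose tails come strictly before the tail of $a$. The path that uses only non-basic arcs gives $q_0=0$.

Suppose that $a$ is the first basic arc for which $\ell_a$ is non-zero on some path through $a$. The value of $\ell_a$ does not depend on the part of the path after $a$. So we may let this part consist of non-basic arcs. On the resulting path, the terms before $a$ vanish by the choice of $a$, and the terms after $a$ vanish because their arcs are not used. Thus $q=\ell_a\ne0$ on this path, a contradiction. Lemma \ref{lem:J}(b) now gives $q\in\cJ$.
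\end{proof}

\begin{remark}
The matrix $Z$ cannot be omitted in Theorems \ref{thm:planar} and \ref{thm:dag}. For four parallel arcs from $s$ to $t$, all symmetric matrices are linearizable. They form a space of dimension ten, while the first three terms of \eqref{eq:form} span a space of dimension at most eight.
\end{remark}

\section{Systems on which the bounds differ}

\subsection{Two paths in a DAG}\label{sec:two}

Consider a layered DAG with layers of $1,2,3,2,1$ vertices, in which consecutive layers are completely joined. Two arc-disjoint paths from the first to the last vertex use all four arcs at these vertices. The other twelve arcs are described by vectors $u,u',w,w'\in\{0,1\}^3$, indexed by $\Z_3$, such that
\begin{equation}\label{eq:k34}
e^\T u=e^\T u'=e^\T w=e^\T w'=1,\qquad u+u'=w+w' .
\end{equation}
These are flow equations on an orientation of $K_{3,4}$. They are totally unimodular, and the upper bounds are redundant. We take the objective
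\begin{equation}\label{eq:f}
f=\sum_{i\in\Z_3}\big(u_iu'_i+u_iw_{i-1}+u'_iw'_{i-1}+u_iw'_{i+1}+u'_iw_{i+1}\big).
\end{equation}
For $p\ge1$, we replace each of the twelve arcs by $p$ parallel arcs. In \eqref{eq:k34} and \eqref{eq:f}, each variable then stands for the sum of its $p$ copies. This gives a BQP with $m=12p$ variables and a non-negative cost matrix.

We compare $\vL$ with two standard strengthenings of $\cF$. The first is the semidefinite constraint $X\succeq xx^\T$. The second is the exact subgraph constraint for an index set $I$, compare \cite{AARW}:
\begin{equation}\label{eq:esc}
(x_I,X_{II})\in\conv\{(y_I,y_Iy_I^\T)\mid y\in K\}.
\end{equation}
It imposes every valid quadratic inequality in the variables from $I$.

\begin{theorem}\label{thm:two}
For every $p\ge1$, the above BQP has optimal value one, and
\[
\vL=1,\qquad \vR=0 .
\]
The second value remains zero if $X\succeq xx^\T$ and the constraints \eqref{eq:esc} for all $|I|<m/12$ are added to $\cF$.
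\end{theorem}
\begin{proof}
We describe a solution of \eqref{eq:k34} by the positions of the ones in $(u,u',w,w')$. There are fifteen solutions, of three types.
\begin{itemize}
\item At $(i,i,i,i)$, only the first term of \eqref{eq:f} contributes.
\item At $(i,j,j,i)$ with $i\ne j$, only the second term contributes if $j=i-1$, and only the third if $j=i+1$.
\item At $(i,j,i,j)$ with $i\ne j$, only the fourth term contributes if $j=i+1$, and only the fifth if $j=i-1$.
\end{itemize}
Thus $f=1$ on $K$, and \eqref{eq:lbb} gives $\vL=1$. Since the costs are non-negative, $\vR\ge0$. It remains to find a feasible pair of cost zero.

Let first $p=1$. Let $\Pi$ be the cyclic permutation matrix with $\Pi_{i,i+1}=1$. Put $M=I_3+\Pi$ and $D=\Pi+\Pi^\T$. In the order $(u,u',w,w')$, define
\[
x^*=\frac13e,\qquad
X^*=\frac16\begin{pmatrix}
2I_3&D&M&M^\T\\
D&2I_3&M^\T&M\\
M^\T&M&2I_3&D\\
M&M^\T&D&2I_3
\end{pmatrix}.
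\]
Each block of $6X^*$ has row and column sums two, and $2I_3+D=M+M^\T$. Hence $(x^*,X^*)\in\cF$. From $D_{ii}=M_{i,i-1}=0$ we get $f[x^*,X^*]=0$.

The blocks of $6(X^*-x^*x^{*\T})$ are circulant, so we diagonalize them simultaneously. The eigenvalue one of $\Pi$ gives the zero matrix of order four. An eigenvalue $\omega\ne1$ gives
\[
\begin{pmatrix}
2&-1&\mu&\bar\mu\\
-1&2&\bar\mu&\mu\\
\bar\mu&\mu&2&-1\\
\mu&\bar\mu&-1&2
\end{pmatrix},\qquad \mu=1+\omega .
\]
On the vectors $(\alpha,\alpha,\beta,\beta)$ this matrix has the eigenvalues $1\pm(\mu+\bar\mu)$, which are $0$ and $2$. On the vectors $(\alpha,-\alpha,\beta,-\beta)$ it has the eigenvalues $3\pm|\mu-\bar\mu|=3\pm\sqrt3$. Therefore $X^*\succeq x^*x^{*\T}$.

For general $p$, let $J_p$ be the all-ones matrix of order $p$, and put
\[
x=\frac1{3p}\,e,\qquad X=X^*\otimes\frac{J_p}{p^2}+\frac13I_{12}\otimes\Big(\frac{I_p}{p}-\frac{J_p}{p^2}\Big).
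\]
The block of $X$ for one bundle of parallel arcs is $I_p/(3p)$. All other entries are $0$ or $1/(6p^2)$. The second summand is positive semidefinite and is annihilated by the constraint matrix. Hence $(x,X)\in\cF$, $X\succeq xx^\T$, and the cost is zero.

Finally, let $|I|<p$. Give each two-element set $\{i,j\}\subseteq I$ the weight $X_{ij}$. Give each set $\{i\}\subseteq I$ the weight
\[
x_i-\sum_{j\in I\setminus\{i\}}X_{ij}\ \ge\ \frac1{3p}-\frac{p}{6p^2}>0 .
\]
These weights sum to at most $\sum_{i\in I}x_i<1$. Assign the remaining weight to the empty set. The resulting distribution has the moments $(x_I,X_{II})$.

Let $S$ be a set of positive weight. It has at most two arcs, and they belong to different vectors among $u,u',w,w'$. By the list above, the positions in any two of these vectors can be prescribed freely. Every bundle has an arc outside $I$, so we can complete $S$ to a feasible solution by arcs outside $I$. This proves \eqref{eq:esc}.
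\end{proof}

The instance with $p=1$ marks the limit of each result in Section \ref{sec:equal}. Its relaxation contains $\frac13e$, so the inequality in Corollary \ref{cor:third} has to be strict. The graph $K_{3,4}$ embeds in the projective plane and in the torus, so Theorem \ref{thm:planar} fails on every closed surface other than the sphere. Theorem \ref{thm:dag} fails for two paths.

The gap can also make branching expensive.

\begin{corollary}\label{cor:bb}
Put $k$ copies of the instance with $p=1$ in series, and add their objectives. Then $\vL=k$ is the optimal value. Every branch-and-bound tree that proves optimality by branching on variables and bounding with $\cF$ and $X\succeq xx^\T$ has at least $(3/2)^k$ leaves.
\end{corollary}
\begin{proof}
The objective equals $k$ on $K$, so $\vL=k$. Consider a node that contains a feasible solution $y$ and has no fixed variable in some copy. Let $x$ equal $x^*$ on this copy and $y$ elsewhere. Let $X-xx^\T$ equal $X^*-x^*x^{*\T}$ on this copy and zero elsewhere. This pair is feasible at the node and has cost $k-1$. So the node is not a leaf.

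Thus every leaf that contains a solution fixes a variable in each copy. Each variable of \eqref{eq:k34} equals one in five of the fifteen solutions. Hence a leaf contains at most a fraction $(2/3)^k$ of $K$.
\end{proof}

\subsection{The QAP with forbidden assignments}\label{sec:qap}

The characterization in \cite{WA} concerns the QAP with all assignments allowed. The following examples show that $\vL$ can exceed $\vR$ once variables are fixed to zero, as happens in branch and bound.

\begin{example}
Add to \eqref{eq:k34} the binary vector $r=e-u-u'$. The system becomes
\[
e^\T u=e^\T u'=1,\quad w+w'+r=e,\qquad\quad e^\T w=e^\T w'=1,\quad u+u'+r=e .
\]
Each variable occurs once in the first five equations and once in the last five. So these are assignment constraints of size five with fifteen allowed assignments. Extend $(x^*,X^*)$ through the definition of $r$. The new diagonal block is $I_3/3$, and the new off-diagonal blocks are $D/6$. The extended pair is feasible and satisfies the semidefinite constraint. For the objective \eqref{eq:f} we again have $\vL=1$ and $\vR=0$.
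\end{example}

In the next example the missing equation comes from a congruence, and the sparsity pattern contains only the row and column conflicts.

\begin{example}
The facilities are the nine points $(\xi,\eta)\in\Z_3^2$. The locations are the nine lines $\eta=\mu\xi+\gamma$. A point may be assigned only to a line through it. This is the Pappus configuration. We index the variables by $(\xi,\eta,\mu)$. Let $\chi(a)\in\{0,1,-1\}$ be the integer that represents $a\in\Z_3$, and put
\[
\ell_\pm(x)=\sum_{\xi,\eta,\mu}\chi(\xi\pm\mu)\,x_{\xi,\eta,\mu}.
\]

We first show that $\ell_+\ell_-\in\cI$. For $x\in K$, the matrix $N_{\xi\mu}=\sum_\eta x_{\xi,\eta,\mu}$ has row and column sums three. So it is a sum of three permutation matrices, each of the form $\mu=\epsilon\xi+c$ with $\epsilon=\pm1$. Summing $\eta=\mu\xi+\gamma$ over the nine assigned pairs gives $\sum\mu\xi N_{\xi\mu}=0$ in $\Z_3$. Each permutation contributes $2\epsilon$ to this sum. Hence the three signs $\epsilon$ are equal. If they are $1$, then $\xi+\mu$ runs through $\Z_3$ along each permutation, and $\ell_+(x)=0$. If they are $-1$, then $\ell_-(x)=0$.

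Next we determine $\cG$. Any one, two or three points lie on at least three, five or six lines, respectively, and the same holds with points and lines exchanged. So $k\le4$ points meet at least $k+2$ lines. If $k\in\{5,6,7\}$ points met at most $k+1$ lines, then some $8-k$ lines would cover at most $9-k$ points, which is impossible. By Hall's theorem, any two assignments with distinct points and distinct lines extend to a solution.

Finally, define $g$ and $g'$ by
\[
g_{\xi,\xi^2,\mu}=\chi(\xi+\mu),\qquad g'_{\xi,1-\xi^2,\mu}=\chi(\xi-\mu),
\]
with zeros elsewhere. The support of $g$ is a hexagon with alternating signs, on the points $\eta=\xi^2$ and the lines $\gamma=1-\mu^2$. The support of $g'$ is such a hexagon on the points $\eta=1-\xi^2$ and the lines $\gamma=\mu^2$. Thus $Bg=Bg'=0$, and the two hexagons have no common point or line. It follows that the second derivative in the directions $g$ and $g'$ vanishes on all generators of $\cJ$. On $\ell_+\ell_-$ it equals $36$, because $\ell_+(g)=\ell_-(g')=6$ and $\ell_-(g)=0$. Hence $\cI\ne\cJ$, and Proposition \ref{prop:crit} gives a cost matrix with $\vR<\vL$.
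\end{example}

\begin{remark}
Products of vertex-disjoint cycles, such as $g$ and $g'$, are also studied under the name of 2-cycles of a graph. Pairs of faces of a plane graph and the graph $K_{3,4}$ play special roles there as well, see van der Holst, Norine and Thomas \cite{HNT} and the results of Barnett and Farber discussed by them. That theory does not involve the right-hand side $b$, and we do not use its results.
\end{remark}

\subsection{Subdeterminants equal to two}\label{sec:det}

We show here that total unimodularity cannot be relaxed in Corollary \ref{cor:third}, even if many more RLT levels are allowed.

A solution of RLT level $d$ is a linear functional $E$ on the polynomials of degree at most $d+1$, see \cite{SA}. It satisfies $E(1)=1$, vanishes on the multiples of the equations and of $x_i^2-x_i$, and is non-negative on products of factors $x_i$ and $1-x_i$. For Lasserre level $d$, the degree is $2d$ and $E$ is non-negative on squares instead, see \cite{Las}.

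We use Grigoriev's functional for the knapsack problem. Write $(\rho)_j=\rho(\rho-1)\cdots(\rho-j+1)$. For $\nu$ binary variables and a real number $\rho$, it is given by
\begin{equation}\label{eq:knap}
E_\rho\Big(\prod_{i\in S}y_i\prod_{i\in T}(1-y_i)\Big)=\frac{(\rho)_{|S|}(\nu-\rho)_{|T|}}{(\nu)_{|S|+|T|}}\qquad(S\cap T=\emptyset).
\end{equation}
It satisfies $E_\rho((e^\T y-\rho)g)=0$ if $\deg g<\nu$, and $E_\rho(g^2)\ge0$ if $\deg g\le\min(\rho,\nu-\rho)$, see \cite{Gri} and also \cite{LPWY}.

\begin{proposition}\label{prop:det}
For every $k\ge2$ there is a BQP with $m=8k+8$ variables and the following properties.
\begin{enumerate}
\item[(a)] All subdeterminants of $B$ lie in $\{0,\pm1,\pm2\}$, and $\frac12e\in\bar K$.
\item[(b)] The projection of $\bar K$ onto the variables that occur in the objective is an integral polytope.
\item[(c)] The optimal value and $\vL$ are zero. RLT level $k-1$ and Lasserre level $k-1$ give at most $-1/4$.
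\end{enumerate}
\end{proposition}
\begin{proof}
Take $y,z\in\{0,1\}^{2k}$ and $r\in\{0,1\}^4$, together with their complements. Put $\sigma=e^\T y-k$ and $\tau=e^\T z-k$. We minimize $\sigma\tau$ subject to
\[
\sigma+\tau=r_1-r_2,\qquad \sigma-\tau=r_3-r_4 .
\]
These two rows have entries $0,\pm1$. Adding the complements appends unit rows and then unit columns. This proves the first part of (a), and the second is immediate.

The projection in (b) consists of the points $(y,z)$ of the unit cube with $|\sigma|+|\tau|\le1$. At a vertex, each of $y$ and $z$ has at most one fractional coordinate. Suppose that both have one. Then $(\sigma,\tau)$ is not a corner of the square $|\sigma|+|\tau|\le1$, so the two coordinates can be moved in both directions along a line. Suppose that only one of them does, say $y$. Then $\tau=0$ and $|\sigma|<1$, so this coordinate can be moved alone. Hence all vertices are integral.

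The projection is full-dimensional, and the solutions with fixed $(y,z)$ and $\sigma=\tau=0$ span two more dimensions. So $K$ has the affine hull $\cA$. Since $\sigma$ and $\tau$ are integers with $|\sigma|+|\tau|\le1$, we have $\sigma\tau=0$ on $K$. Thus $\vL=0$.

Now fix $r=(0,0,1,0)$, and take the product of $E_{k+1/2}$ on $y$ and $E_{k-1/2}$ on $z$. This functional treats $\sigma$ as $1/2$ and $\tau$ as $-1/2$. It therefore respects both equations and has objective value $-1/4$. By \eqref{eq:knap}, it is non-negative on products of at most $k$ factors. Its moment matrix of degree $k-1$ is a principal submatrix of the Kronecker product of two positive semidefinite matrices.
\end{proof}

\section{Conclusions}\label{sec:concl}

In this paper, we examine how much the full set of linearizable matrices adds to the first level RLT when the upper bounds on the variables are redundant. It adds nothing for the QSPP on DAGs, for planar flows, and for totally unimodular systems with a trivial sparsity pattern, see Theorems \ref{thm:dag}, \ref{thm:planar} and \ref{thm:tu}. For two paths in a DAG, Theorem \ref{thm:two} shows that it can close the whole gap left by the RLT, the semidefinite constraint, and all valid inequalities on fewer than $m/12$ variables. With subdeterminants $\pm2$ it can be stronger than a linear number of RLT or Lasserre levels, see Proposition \ref{prop:det}.

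Two questions remain. First, our totally unimodular examples separate $\vL$ only from the first RLT level and the strengthenings named above. We do not know whether some fixed higher level dominates $\vL$ for all totally unimodular systems. Second, it would be interesting to know whether Theorem \ref{thm:planar} extends to all networks without a $K_{3,4}$ minor.

\end{document}
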